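# Slowly Varying Regression under Sparsity: A Convex Reformulation Whose Gap Does Not Depend on the Smoothing Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Digalakis, Li and Skali Lami rewrote slowly varying regression under sparsity as a binary convex problem, and asked for more effective relaxations. The gap of their relaxation, like that of every diagonal perspective relaxation, can grow linearly with the smoothing penalty. We give a tighter exact reformulation whose gap is bounded independently of that penalty. Its relaxation can be solved in polynomial time and rounded to a model that meets all three sparsity constraints. The data enter the guarantee only through a number $\rho\in(0,1]$ that measures collinearity within the individual regressions. For time-varying regression the approximation ratio is at least $\min\{\rho,1/2\}/240$. For an arbitrary similarity graph with $T$ vertices and $K$ features per vertex it is at least $\min\{\rho,1/2\}\,T^{-1/K}/120$, and the guarantee tends to $\min\{\rho,1/2\}$ when $K/\log T\to\infty$. Even for $\rho=1$, a loss of $T^{-\Omega(1/K)}$ is unavoidable unless P = NP, and the limit $1/2$ is optimal under the Small-Set Expansion Hypothesis.

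## 1. Introduction

In *slowly varying regression under sparsity* (SSVR), one sparse linear model is fitted at each vertex of a graph, and neighboring models are penalized for disagreeing. The vertices may be hours of the day or districts of a city. Bertsimas et al. (2021) introduced the problem. Their main result, Theorem 1 of that paper, is an exact reformulation with a convex objective in the support variables.

That theorem gives no bound on the gap of the resulting relaxation. The gap can be large when the smoothing penalty is large, which is the regime in which the coefficients do vary slowly. We strengthen the theorem so that the penalty has no effect on the guarantee.

### 1.1. Slowly Varying Regression under Sparsity: The Problem

Let $G=([T],E)$ be a simple graph, with data $X^t\in\mathbb R^{N\times D}$ and $y^t\in\mathbb R^N$ at vertex $t$. For $\beta\in\mathbb R^{TD}$, write $\beta^t\in\mathbb R^D$ for the model at vertex $t$, and $\beta_d\in\mathbb R^T$ for the coefficients of feature $d$. Given $\lambda_\beta,\lambda_\delta\ge0$, SSVR minimizes

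$$
\sum_t\|y^t-X^t\beta^t\|^2+\lambda_\beta\|\beta\|^2+\mathcal L(\beta),\qquad \mathcal L(\beta)=\lambda_\delta\sum_{(u,v)\in E}\|\beta^u-\beta^v\|^2. \tag{1}
$$

It may use at most $K=K_{\rm L}$ features at each vertex and at most $K_{\rm G}$ features overall. It may make at most $K_{\rm C}$ changes of support, summed over the edges.

### 1.2. Contributions and Outline

- **Reformulation.** We give an exact binary convex reformulation that is pointwise at least as tight as that of Bertsimas et al. (2021). It is within a factor $\rho$ of the convex envelope, where $\rho$ depends on neither $G$ nor $\lambda_\delta$.
- **Guarantees.** We bound its gap under all three constraints and give polynomial-time rounding algorithms that achieve the bounds (Theorem 1). To our knowledge, these are the first approximation ratios for SSVR that do not deteriorate as $\lambda_\delta$ grows.
- **Limits.** The factors $\rho$ and $1/2$ in our bounds are attained by the relaxation (Proposition 1). Under standard hypotheses, no efficient algorithm can improve the factor $1/2$ or remove the dependence on $T$ (Theorem 2).

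Section 2 fixes notation. Section 3 states the main theorem, and Section 4 compares it with perspective relaxations. Section 5 presents the rounding algorithms and Section 6 the hardness results. The proofs are in the appendix.

### 1.3. Relevant Literature: Convexifying Sparse Quadratic Models

The reformulation of Bertsimas et al. (2021) extends those of Pilanci et al. (2015) and Bertsimas and Van Parys (2020). All three are perspective relaxations (Frangioni and Gentile 2006, Xie and Deng 2020). Dong et al. (2015) optimize the diagonal to which the perspective is applied. Hou et al. (2026) show that their semidefinite relaxation equals this optimized one for sparse ridge regression. Proposition 1 shows that no choice of diagonal gives a bounded gap for SSVR.

Stronger relaxations use rank-one terms (Atamtürk and Gómez 2019) or an extended description of the convex hull (Wei et al. 2024). We know of no gap bound for a tractable relaxation of this kind that is uniform in $\lambda_\delta$. Recent exact algorithms and formulations require special structure, such as a Hessian of small treewidth (Bhathena et al. 2026, Choi et al. 2026, Fattahi and Gómez 2026).

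The closest work concerns Stieltjes matrices, that is, positive definite matrices with nonpositive off-diagonal entries. Atamtürk and Gómez (2018) and Liu et al. (2024) exploit their submodularity. Han et al. (2022) obtain a polynomial algorithm for variables of either sign by splitting each indicator in two. Our treatment of a single feature (Lemma 1) uses this splitting and the quantile coupling of Bach (2019), and we do not claim these ideas as new. Those results do not control the gap once features compete under cardinality and change constraints, which is our subject.

### 1.4. Relevant Literature: Approximation and Rounding

The guarantees for subset selection under cardinality and matroid constraints are governed by a smallest sparse eigenvalue of the normalized Hessian (Das and Kempe 2011, Chen et al. 2017, Thiery and Ward 2021). For (1), this eigenvalue can tend to zero as $\lambda_\delta\to\infty$, even with one edge and orthogonal designs. Lin et al. (2026) give evidence that dependence on conditioning is unavoidable for general least squares. The bounds of Askari et al. (2021) and Yi and Li (2026) require low rank.

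We round by sampling and then repairing, following Raghavan and Thompson (1987) and the contention resolution schemes of Chekuri et al. (2014). Our deletion rule for forests is the familiar one for packing paths in trees. Shared thresholds come from metric labeling (Kleinberg and Tardos 2002). Constant-stretch rounding of cardinality constraints is now known (Cesari and Colomboni 2026), but it controls the number of support changes and not their cost in $\mathcal L$. Our NP-hardness proof adapts the clique reduction of Chekuri and Khanna (2004).

## 2. An MIO Formulation

As in Bertsimas et al. (2021), let $\mathcal Z$ be the set of binary $(z,s,w)$ satisfying

$$
\sum_d z_d^t\le K,\quad z_d^t\le s_d,\quad \sum_d s_d\le K_{\rm G},\quad |z_d^u-z_d^v|\le w_d^{uv},\quad \sum_{(u,v)\in E}\sum_d w_d^{uv}\le K_{\rm C}.
$$

Let $\bar{\mathcal Z}$ be its relaxation to variables in $[0,1]$. The budgets are integers with $1\le K\le K_{\rm G}$ and $K_{\rm C}\ge0$, and we take $T\ge2$.

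Put $\mu^t=(X^t)^\top y^t$ and $A^t=(X^t)^\top X^t+\lambda_\beta I$. We assume $A^t\succ0$, which is automatic when $\lambda_\beta>0$. The *gain* of $\beta$ is the amount by which it lowers (1) relative to the zero model:

$$
\phi(\beta)=2\mu^\top\beta-\beta^\top Q\beta,\qquad \beta^\top Q\beta=\sum_t(\beta^t)^\top A^t\beta^t+\mathcal L(\beta).
$$

For binary $z$, let $g(z)$ be the largest gain of a vector that vanishes wherever $z$ does. SSVR asks for $\mathrm{OPT}=\max_{\mathcal Z}g(z)$. The objective of Bertsimas et al. (2021) is $-g/2$, and all our ratios refer to this objective.

For a diagonal $\Delta$ with $0\preceq\Delta\preceq Q$, the *perspective relaxation* is

$$
g_\Delta(z)=\max_x\Big\{2\mu^\top x-x^\top(Q-\Delta)x-\sum_i\Delta_{ii}\,x_i^2/z_i\Big\},
$$

where $x_i=0$ if $z_i=0$. Let $Z=\operatorname{Diag}(z)$ and $M=Q-\lambda_\beta I$. Theorem 1 of Bertsimas et al. (2021) says that, for $\lambda_\beta>0$, the function

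$$
g_0(z)=\mu^\top(\lambda_\beta I+ZM)^{-1}Z\mu
$$

is concave and equals $g$ at binary points. The substitution $x=Z^{1/2}x'$ shows that $g_0=g_\Delta$ for $\Delta=\lambda_\beta I$.

## 3. The Binary Convex Reformulation

Choose numbers $\sigma_d^t>0$ such that $R^t=A^t-\operatorname{Diag}(\sigma^t)\succeq0$ for all $t$, and set

$$
\rho=\min_{t,d}\ \sigma_d^t/A_{dd}^t,\qquad \bar\rho=\min\{\rho,1/2\}.
$$

For example, we may take $\sigma_d^t=\lambda_{\min}(A^t)\ge\lambda_\beta$. If every $X^t$ has orthogonal columns, we may take $\sigma_d^t=A^t_{dd}$, which gives $\rho=1$. Define three quadratic forms:

$$
\|\beta\|_R^2=\sum_t(\beta^t)^\top R^t\beta^t,\qquad
\|\beta\|_P^2=\sum_{t,d}\sigma_d^t(\beta_d^t)^2+\mathcal L(\beta),\qquad
\|\beta\|_H^2=\sum_{t,d}A_{dd}^t(\beta_d^t)^2+\mathcal L(\beta).
$$

Then $Q=R+P$ and $\rho H\preceq P$. Neither $P$ nor $H$ couples different features.

We convexify the whole of $P$, including the smoothing penalty. Let $\Omega=\{(z,s):0\le z_d^t\le s_d\le1\}$. All random vectors below take finitely many values. A random vector $\beta$ is *compatible* with $(z,s)\in\Omega$ if

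$$
\mathbb P(\beta_d^t\ne0)\le z_d^t\quad\text{and}\quad\mathbb P(\beta_d\ne0)\le s_d\qquad\text{for all }t,d.
$$

Define

$$
F(\beta)=2\mu^\top\mathbb E\beta-\|\mathbb E\beta\|_R^2-\mathbb E\|\beta\|_P^2,\qquad
\Gamma(z,s)=\sup\{F(\beta):\beta\text{ compatible with }(z,s)\},
$$

and let $\mathrm{REL}=\sup_{\bar{\mathcal Z}}\Gamma(z,s)$. The value $F(\beta)$ depends only on the separate laws of $\beta_1,\dots,\beta_D$. The next lemma makes it possible to optimize over these laws.

**Lemma 1.** *Let $z^+,z^-\ge0$ with $(z^++z^-,s)\in\Omega$. Let $\Psi(z^+,z^-,s)$ be the supremum of $F(\beta)$ subject to*

$$
\mathbb P(\beta_d^t>0)\le z_d^{+t},\qquad \mathbb P(\beta_d^t<0)\le z_d^{-t},\qquad \mathbb P(\beta_d\ne0)\le s_d .
$$

*Then $\Psi$ is concave and $\Gamma(z,s)=\sup_{z^++z^-=z}\Psi(z^+,z^-,s)$. Each value of $\Psi$, together with a random vector attaining it, is given by a convex quadratic program with at most $(2T+1)TD$ variables.*

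We can now state the main result.

**Theorem 1.**

1. *(Exactness.) The function $\Gamma$ is concave on $\Omega$ and equals $g$ at binary points. Hence SSVR is equivalent to the binary convex problem $\min_{\mathcal Z}-\Gamma(z,s)/2$.*

2. *(Strength.) If all $\sigma_d^t\ge\lambda_\beta>0$, then $\Gamma(z,s)\le g_0(z)$ on $\Omega$. For any $\sigma$, every concave function on $\Omega$ that equals $g$ at the binary points is at least $\rho\,\Gamma$.*

3. *(Gap.) For every $\lambda_\delta\ge0$ we have $\gamma\,\mathrm{REL}\le\mathrm{OPT}\le\mathrm{REL}$, with $\gamma$ as follows.*

   *(a) If the change constraint is void, that is, $K_{\rm C}\ge2K|E|$, then on every graph*
   $$\gamma=\rho\,\max\Big\{\frac1{40},\ 1-4\sqrt{\frac{\ln(2K)}K}\Big\}.$$

   *(b) For arbitrary $K_{\rm C}$,*
   $$\gamma=\bar\rho\,\max\Big\{\frac{\tau^{-1/K}}{120},\ 1-6\sqrt{\frac{\ln(2\tau K)}K}\Big\},$$
   *where we may take $\tau=T$ on every graph and $\tau=K+1$ on every forest.*

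4. *(Computation.) For rational data and $\eta>0$, a randomized algorithm returns a point of $\mathcal Z$ with expected gain at least $\gamma\,\mathrm{REL}-\eta$. Its running time is polynomial in the input size and $\log(1/\eta)$.*

Time-varying regression is the case in which $G$ is a path. Since $(K+1)^{-1/K}\ge1/2$, we then have $\gamma\ge\bar\rho/240$ for every horizon and all budgets. The theorem also allows $\lambda_\beta=0$ when the designs have full column rank.

## 4. Discussion of the Relaxation

A perspective relaxation evaluates $\mathcal L$ at the mean of $\beta$. It therefore misses the cost of the jump that occurs when a feature is present at only one end of an edge. The function $\Gamma$ charges the expected cost of that jump. Part (i) below shows that this can change the bound by an arbitrarily large factor. Parts (ii) and (iii) show that the limits of our guarantees as $K\to\infty$ are exact.

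**Proposition 1.** *Fix $K\ge1$.*

*(i) For each integer $\lambda_\delta\ge2$ there is an instance with one edge, $\lambda_\beta=1$ and $\rho=1$ such that $\mathrm{REL}=\mathrm{OPT}$, whereas*
$$\max_{\bar{\mathcal Z}}\ \inf_\Delta\ g_\Delta(z)\ \ge\ \frac{\lambda_\delta+2}{4}\,\mathrm{OPT}.$$

*(ii) There are instances with one edge and $\rho=1$ along which $\mathrm{OPT}/\mathrm{REL}\to1/2$.*

*(iii) For each $\rho\in(0,1)$ there are instances with no edges along which $\limsup\mathrm{OPT}/\mathrm{REL}\le\rho$.*

## 5. Randomized Rounding Algorithms

Both algorithms sample the features independently and then repair violated constraints. The difficulty is that deleting a coefficient creates a jump whose cost is proportional to $\lambda_\delta$. We repair in ways whose cost is a small fraction of the smoothing cost already paid.

Define

$$
J(\beta)=2\mu^\top\mathbb E\beta-\|\mathbb E\beta\|_R^2-\mathbb E\|\beta\|_H^2 .
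$$

If $\beta_1,\dots,\beta_D$ are independent, then $\mathbb E\|\beta\|_R^2=\|\mathbb E\beta\|_R^2+\sum_{t,d}R^t_{dd}\operatorname{Var}\beta_d^t$. Therefore

$$
\mathbb E\phi(\beta)\ge J(\beta). \tag{2}
$$

For $0\le c\le1$, the definitions and the inequality $c^2\le c$ give

$$
\mathbb E\beta=c\,\mathbb E\beta^0\ \text{ and }\ \mathbb E\|\beta\|_H^2\le c\,\mathbb E\|\beta^0\|_P^2\quad\Longrightarrow\quad J(\beta)\ge cF(\beta^0). \tag{3}
$$

A *plan* consists of independent, finitely valued seeds $\omega_1,\dots,\omega_D$ and sets $S_d=S_d(\omega_d)\subseteq[T]$ with $\sum_d\mathbb P(t\in S_d)\le K$ for all $t$. A *rule* is a random vector $\beta$ in which $\beta_d$ is a function of $\omega_d$ and vanishes outside $S_d$.

The functional $J$ is a strictly concave quadratic on the space of rules. Its maximizer $\hat\beta$ is thus found from a linear system, and we put $W=J(\hat\beta)\ge0$. The next lemma bounds the cost of repairing $\hat\beta$.

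**Lemma 2.** *Fix a plan. Let $b=\hat\beta-h$ be a random vector such that each $b_d^t$ lies between $0$ and $\hat\beta_d^t$, and each $b^t$ has at most $K$ nonzero entries. Suppose that, for some $\pi\ge0$:*

- *$h^t=0$ outside an event $B_t$ with $\mathbb P(B_t\mid\omega_d)\le\pi$ for all $t,d$;*
- *$\mathbb E\mathcal L(h)\le(3K+2)\pi\,\mathbb E\mathcal L(\hat\beta)$.*

*Then $\mathbb E\phi(b)\ge\big(1-(3K+2)\pi\big)W$.*

To bound $\pi$, let

$$
q(a)=\begin{cases}(aK)^K/K!,&0<a\le1/e,\\ e^{-(1-a)^2K/2},&1/e<a\le1.\end{cases}
$$

**Lemma 3.** *Let $Y$ be a sum of independent Bernoulli variables. If $k\ge K$ is an integer and $\mathbb EY\le ak$, then $\mathbb P(Y\ge k)\le q(a)$. If $\mathbb EY\le aK$, then $\mathbb P(Y\ge K-1)\le q(a)/a$.*

From now on, $\beta^0$ is compatible with some $(z,s,w)\in\bar{\mathcal Z}$ and satisfies $F(\beta^0)\ge0$. We write $n_t=|\{d:t\in S_d\}|$ and $n_0=|\{d:S_d\ne\emptyset\}|$. Each algorithm returns a support $\hat z$, and refitting on it yields the gain $g(\hat z)$.

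### 5.1. Rounding without the Change Constraint

Keeping the $K$ largest coefficients at each vertex would create jumps. We soft-threshold instead, which is a Lipschitz operation.

> **Algorithm 1** (parameter $p\in(0,1)$).
> 1. For each $d$, let $\omega_d$ consist of a sample of $\beta_d^0$ and an independent coin with heads probability $p$. Let $S_d$ be the support of the sample on heads, and $\emptyset$ on tails.
> 2. If $n_0>K_{\rm G}$, return the empty support.
> 3. Otherwise let $\theta_t$ be the $(K+1)$-st largest of the numbers $|\hat\beta_d^t|$, with $\theta_t=0$ if $D\le K$. Return the support of $b_d^t=\operatorname{sign}(\hat\beta_d^t)\,(|\hat\beta_d^t|-\theta_t)_+$.

**Proposition 2.** *The output of Algorithm 1 meets the local and global constraints, and*
$$\mathbb Eg(\hat z)\ge\rho\,p\,\big(1-(6K+4)q(p)\big)F(\beta^0).$$

### 5.2. Rounding with the Change Constraint

Let $\partial S$ be the number of edges leaving $S$. The number of changes made by the sets $S_d$ is $\sum_d\partial S_d$. The level sets $V_d(\xi)=\{t:z_d^t>\xi\}$ respect the budget $K_{\rm C}$ on average, but a few of them may have very large boundaries. We replace those by $[T]$, which has no boundary and can only increase the gain.

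> **Algorithm 2** (parameters $p\in(0,1)$ and $m\ge1$, with $a:=p(K+m)/K\le1$).
> 1. Among the pairs $(d,\xi)\in[D]\times(0,1)$ with $\partial V_d(\xi)>0$, mark those with the largest boundaries, splitting ties. Stop when the marked pairs have total Lebesgue measure $m$ or all such pairs are marked.
> 2. For each $d$, draw a uniform $\xi_d\in(0,1)$ and an independent coin with heads probability $p$. On tails let $S_d=\emptyset$. On heads let $S_d=[T]$ if $(d,\xi_d)$ is marked, and $S_d=V_d(\xi_d)$ otherwise.
> 3. If $n_0>K_{\rm G}$ or $\sum_d\partial S_d>K_{\rm C}$, return the empty support.
> 4. *General version.* Return the sets $S_d$ if all $n_t\le K$, and the empty support otherwise.
>
>    *Forest version.* Root each tree. From each $S_d$, delete every connected component of $G[S_d]$ whose highest vertex $v$ has $n_v>K$. Return what remains.

**Proposition 3.** *The output of Algorithm 2 meets all three constraints, and*
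$$\mathbb Eg(\hat z)\ge\bar\rho\,p\,\Big(1-(3K+2)\big[(\tau+1)q(a)+p^{m-1}\big]\Big)F(\beta^0),$$
*where $\tau=T$ for the general version and $\tau=K+1$ for the forest version.*

## 6. Limits of Approximation

Part 3(b) of Theorem 1 loses a power of $T$ and a factor $1/2$, while part 3(a) loses neither. Both losses are inherent in the change constraint.

**Theorem 2.** *The following hold even for orthogonal designs, so that $\rho=1$, and with $K_{\rm G}=D$.*

*(a) For each fixed $K\ge1$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $T^{-1/(5K+5)}$.*

*(b) Under the Small-Set Expansion Hypothesis, for each $\eta>0$ it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1/2+\eta$, even when $K\ge T^{1/9}$.*

Thus, for orthogonal designs and fixed $K$, the best achievable ratio is $T^{-\Theta(1/K)}$. For $K\ge T^{1/9}$, Theorem 1 gives $1/2-o(1)$, which is optimal by (b). The same conclusions limit every relaxation that can be solved in polynomial time.

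## 7. Conclusion

Convexifying the smoothing penalty feature by feature gives an exact reformulation of SSVR whose gap is bounded independently of that penalty. The bound is also independent of the size of the graph when the graph is a forest, when the change constraint is void, or when $K=\Omega(\log T)$.

Our results are theoretical. The polynomial time bound uses the ellipsoid method, and we have not optimized the constants or run experiments. The exact exponent of $T$ remains open. We also do not know whether rank-one relaxations admit a comparable guarantee.

## Appendix A. Technical Proofs

For a real random variable $Y$, let $Y^\downarrow$ be the nonincreasing, right-continuous function on $(0,1)$ that has the law of $Y$ under Lebesgue measure. The classical rearrangement inequality gives

$$
\int_0^1(Y^\downarrow-Y'^\downarrow)^2\,d\xi\le\mathbb E(Y-Y')^2. \tag{4}
$$

### A.1. Proof of Lemma 1

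The quantities $\mathbb E\beta$ and $\mathbb E\|\beta\|_P^2$, and all the probabilities in the constraints, are affine in the law of $\beta$. Since $R\succeq0$, the functional $F$ is concave in that law. Mixing laws therefore shows that $\Psi$ and $\Gamma$ are concave.

If $z^++z^-=z$, a vector feasible for $\Psi$ is compatible with $(z,s)$. Conversely, a compatible vector is feasible for $z_d^{+t}=\mathbb P(\beta_d^t>0)$ and $z^-=z-z^+$. This proves the formula for $\Gamma$.

For each $d$, cut $(0,s_d)$ at the points $z_d^{+t}$ and $s_d-z_d^{-t}$, $t\in[T]$. This gives at most $2T+1$ intervals. Let $\beta_d$ be a function of a uniform $\xi_d\in(0,1)$ that is constant on each interval, vanishes beyond $s_d$, and satisfies almost everywhere

$$
\beta_d^t(\xi)\le0\ \text{ for }\xi>z_d^{+t},\qquad \beta_d^t(\xi)\ge0\ \text{ for }\xi<s_d-z_d^{-t}. \tag{5}
$$

Every such $\beta$ is feasible for $\Psi$. Maximizing $F$ over the values on the intervals is a convex quadratic program of the stated size.

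It remains to show that this restriction loses nothing. Take any feasible $\beta$ and any $d$ with $s_d>0$. The law of $\beta_d$ is a mixture of a law $\nu_d$, with weight $s_d$, and the point mass at zero. Rearrange each coordinate under $\nu_d$, and rescale the domain from $(0,1)$ to $(0,s_d)$.

The resulting functions satisfy (5), and each coordinate keeps its law. By (4), the expected smoothing cost does not increase. Finally, average over each interval. This preserves (5) and the means, and by Jensen's inequality it does not increase $\mathbb E\|\beta\|_P^2$. ∎

### A.2. Proof of Theorem 1

Parts 3 and 4 use Propositions 2 and 3, whose proofs below do not rely on this theorem.

**Part 1.** Concavity was shown in A.1. Let $(z,s)\in\Omega$ be binary and let $\beta$ be compatible. Then $\mathbb E\beta$ vanishes wherever $z$ does, and Jensen's inequality gives $F(\beta)\le\phi(\mathbb E\beta)\le g(z)$. A deterministic maximizer in the definition of $g(z)$ attains equality.

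**Part 2.** Let $\beta$ be compatible and put $x=\mathbb E\beta$. We have $\mathbb E\mathcal L(\beta)\ge\mathcal L(x)$, and Cauchy–Schwarz gives $\mathbb E(\beta_d^t)^2\ge(x_d^t)^2/z_d^t$. If $\sigma_d^t\ge\lambda_\beta$, then

$$
\sigma_d^t\,\mathbb E(\beta_d^t)^2\ge(\sigma_d^t-\lambda_\beta)(x_d^t)^2+\lambda_\beta(x_d^t)^2/z_d^t .
$$

Hence $F(\beta)\le g_0(z)$.

For the second claim, make the features of $\beta$ independent, which leaves $F(\beta)$ unchanged. Let $\hat z_d^t$ and $\hat s_d$ be the indicators of $\beta_d^t\ne0$ and $\beta_d\ne0$. Using extra randomness, raise $\hat s_d$ until its mean is $s_d$. Then raise $\hat z_d^t$ within the event $\{\hat s_d=1\}$ until its mean is $z_d^t$.

If $f$ is concave and equals $g$ at binary points, then Jensen's inequality, (2) and (3) give

$$
f(z,s)\ge\mathbb Eg(\hat z)\ge\mathbb E\phi(\rho\beta)\ge J(\rho\beta)\ge\rho F(\beta).
$$

**Part 3.** Part 1 gives $\mathrm{OPT}\le\mathrm{REL}$. For the other inequality, it suffices to choose parameters for which the factors in Propositions 2 and 3 are at least $\gamma$, and then take the supremum over $\beta^0$. We use

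$$
(6K+4)\,q(1/20)\le1/2. \tag{6}
$$

Equality holds at $K=1$, and increasing $K$ by one multiplies the left side by at most $(16/10)(e/20)<1$.

*(a)* The output of Algorithm 1 is feasible, since each edge has at most $2K$ changes. By (6), the choice $p=1/20$ gives the factor $\rho/40$.

For the second bound, put $\varepsilon=2\sqrt{\ln(2K)/K}$. We may assume $\varepsilon<1/2$, so that $\varepsilon K>2\varepsilon^2K=8\ln(2K)>5$. Take $p=1-\varepsilon$. Then $q(p)=(2K)^{-2}$ and $(6K+4)q(p)\le5/(2K)\le\varepsilon$. The factor is at least $\rho(1-2\varepsilon)$.

*(b)* Both of our parameter choices will satisfy $p^{m-1}\le q(a)$. Since $\tau\ge2$, the factor in Proposition 3 is then at least

$$
\bar\rho\,p\,\big(1-(6K+4)\,\tau q(a)\big).
$$

First take $m=K+1$ and $p=\tau^{-1/K}/60$. Then $p\le a\le3p=\tau^{-1/K}/20$. Hence $p^K\le q(a)$ and $\tau q(a)\le q(1/20)$. By (6), the factor is at least $\bar\rho\,\tau^{-1/K}/120$.

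Next put $\varepsilon=2\sqrt{\ln(2\tau K)/K}$, and assume $\varepsilon<1/3$, since otherwise the second bound is trivial. Take

$$
m=\varepsilon K>3\varepsilon^2K\ge2,\qquad p=\frac{1-\varepsilon}{1+\varepsilon}.
$$

Then $a=1-\varepsilon$, and $p^{m-1}\le e^{-\varepsilon m/2}=q(a)=(2\tau K)^{-2}$. Also $(6K+4)\tau q(a)\le2/K\le\varepsilon$. The factor is at least $\bar\rho(1-2\varepsilon)(1-\varepsilon)\ge\bar\rho(1-3\varepsilon)$.

**Part 4.** By Lemma 1, REL is the supremum of the concave function $\Psi$ over a rational polytope $\Pi$ in the variables $(z^+,z^-,s,w)$. Moreover $0\le\Psi\le\mu^\top P^{-1}\mu$. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1979). The convex set

$$
\{(y,r):y\in\Pi,\ -1\le r\le\Psi(y)\}
$$

therefore has a polynomial-time membership oracle.

Within its affine hull, this set lies between known balls whose centers and radii have polynomial bit length. Weak optimization over such a set reduces in polynomial time to membership (Grötschel et al. 1988, Section 4.3). Moving the answer slightly toward the center of the inner ball gives $y\in\Pi$ with $\Psi(y)\ge\mathrm{REL}-\eta/2$.

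Lemma 1 now supplies $\beta^0$, in which each feature takes at most $2T+2$ values. Both rounding algorithms then run in polynomial time. Representing $p$, $m$ and the sampling probabilities with polynomially many bits costs at most a further $\eta/2$. ∎

### A.3. Proof of Proposition 1

**(i)** Write $\lambda=\lambda_\delta$. Take one edge, $D=K_{\rm G}=K\lambda$, $K_{\rm C}=2K$, $X^1=X^2=I$, $y^1=-y^2=\mathbf 1$, $\lambda_\beta=1$ and $\sigma\equiv2$. Then $R=0$, so $F(\beta)=\mathbb E\phi(\beta)$, and the gain is a sum over features.

A feature used at one vertex has optimal gain $1/(2+\lambda)$. A feature used at both has optimal gain $1/(1+\lambda)\le2/(2+\lambda)$. Hence $\mathrm{REL}\le2K/(2+\lambda)$, and two disjoint supports of size $K$ attain this value.

Now take the feasible point $z\equiv s\equiv1/\lambda$, $w=0$, and let $x_d=(\alpha,-\alpha)$ for all $d$. Testing $\Delta\preceq Q$ on the vector $(1,1)$ of feature $d$ shows that its two entries in $\Delta$ sum to at most $4$. Thus, for every $\Delta$,

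$$
g_\Delta(z)\ge D\big[4\alpha-(4+4\lambda)\alpha^2-4(\lambda-1)\alpha^2\big].
$$

At $\alpha=1/(4\lambda)$ the right side equals $K/2=\frac{\lambda+2}4\,\mathrm{OPT}$.

**(ii)** Change $K_{\rm C}$ to $0$. Then $\mathrm{OPT}=K/(1+\lambda)$. The point $z\equiv1/\lambda$, $s\equiv2/\lambda$, $w=0$ is feasible. It allows each feature to be used at each vertex with probability $1/\lambda$, and never at both. So REL is still $2K/(2+\lambda)$. Let $\lambda\to\infty$.

**(iii)** Take two isolated vertices, $K_{\rm G}=D>K$, $\mu^t=\mathbf 1$, $\sigma\equiv\rho$ and

$$
A^t=\rho I+(1-\rho)\frac D{D-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}D\Big).
$$

This matrix has unit diagonal, and these data can be realized with any $0<\lambda_\beta<\rho$. By symmetry,

$$
\mathrm{OPT}=\frac{2K}{\rho+(1-\rho)(D-K)/(D-1)}\ \longrightarrow\ 2K\qquad(D\to\infty).
$$

Let each $\beta_d^t$ equal $1/\rho$ with probability $K/D$, and $0$ otherwise. Its mean lies in the kernel of $R$, so $\mathrm{REL}\ge F(\beta)=2K/\rho$. ∎

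### A.4. Proof of Lemma 2

Put $x=\mathbb E\hat\beta$. The first-order condition for $\hat\beta$ says that every rule $f$ satisfies

$$
\mu^\top\mathbb Ef=\langle x,\mathbb Ef\rangle_R+\mathbb E\langle\hat\beta,f\rangle_H. \tag{7}
$$

Taking $f=\hat\beta$ gives $W=\|x\|_R^2+\mathbb E\|\hat\beta\|_H^2\ge\mathbb E\|\hat\beta\|_H^2$.

The vector $h$ need not be a rule, but the vectors $\mathbb E[h_d\mid\omega_d]$ form one. Since $H$ does not couple features, replacing $h$ by this rule changes neither side of (7). So (7) holds for $f=h$.

Expanding the $P$-norm gives

$$
\phi(b)-\phi(\hat\beta)=-2\mu^\top h+2\langle\hat\beta,h\rangle_P-\|h\|_P^2+\|\hat\beta\|_R^2-\|b\|_R^2 .
$$

The matrix $H-P$ is the diagonal of $R$. Taking expectations and using (7), we obtain

$$
\mathbb E\phi(\hat\beta)-\mathbb E\phi(b)=2\langle x,\mathbb Eh\rangle_R+2\sum_{t,d}R_{dd}^t\,\mathbb E[\hat\beta_d^th_d^t]+\mathbb E\big[\|b\|_R^2-\|\hat\beta\|_R^2\big]+\mathbb E\|h\|_P^2. \tag{8}
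$$

Let $r_t=\sum_dR_{dd}^t\,\mathbb E(\hat\beta_d^t)^2$. We bound the four terms in order. We use the inequalities $|h_d^t|\le|\hat\beta_d^t|\,1_{B_t}$ and $\|v\|_{R^t}\le\sum_d\sqrt{R_{dd}^t}\,|v_d|$, and we condition the term of feature $d$ on $\omega_d$.

1. We have $|\mathbb Eh_d^t|\le\pi\,\mathbb E|\hat\beta_d^t|$ and $(\mathbb E|\hat\beta_d^t|)^2\le\mathbb P(t\in S_d)\,\mathbb E(\hat\beta_d^t)^2$. By Cauchy–Schwarz,
   $$|\langle x^t,\mathbb Eh^t\rangle_{R^t}|\le\pi\Big(\sum_d\sqrt{R^t_{dd}}\;\mathbb E|\hat\beta_d^t|\Big)^2\le\pi Kr_t .$$
   So the first term is at most $2K\pi\sum_tr_t$.

2. The second term is at most $2\pi\sum_tr_t$.

3. At vertex $t$, the difference in the third term vanishes outside $B_t$. On $B_t$ it is at most $\|b^t\|_{R^t}^2\le K\sum_dR_{dd}^t(\hat\beta_d^t)^2$, because $b^t$ has at most $K$ nonzero entries. So the third term is at most $K\pi\sum_tr_t$.

4. The fourth term is at most $\pi\sum_{t,d}\sigma_d^t\,\mathbb E(\hat\beta_d^t)^2+(3K+2)\pi\,\mathbb E\mathcal L(\hat\beta)$.

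Therefore (8) is at most $(3K+2)\pi\,\mathbb E\|\hat\beta\|_H^2\le(3K+2)\pi W$. Finally, $\mathbb E\phi(\hat\beta)\ge W$ by (2). ∎

### A.5. Proof of Lemma 3

A union bound over $k$-subsets gives $\mathbb P(Y\ge k)\le(\mathbb EY)^k/k!$. If $a\le1/e$, then $(ak)^k/k!$ is nonincreasing in $k$, and $(aK)^{K-1}/(K-1)!=q(a)/a$. This proves both claims in that case.

For any sum $Y$ of independent $[0,1]$-valued variables and any $0<a\le1$, Markov's inequality applied to $a^{-Y}$ gives

$$
\mathbb P(Y\ge y)\le a^y\exp\big((1/a-1)\,\mathbb EY\big). \tag{9}
$$

For $a>1/e$, both claims follow from (9) and the inequality $ae^{1-a}\le e^{-(1-a)^2/2}$. ∎

### A.6. Proof of Proposition 2

Step 1 defines a plan. Consider the rule that equals $\rho$ times the sample of $\beta_d^0$ on heads, and zero on tails. It satisfies (3) with $c=\rho p$. Hence $W\ge\rho pF(\beta^0)$.

Set $b=0$ if the algorithm stops in Step 2, and put $h=\hat\beta-b$. The vector $b$ meets the local and global constraints by construction.

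Given any one seed, the event $n_t>K$ requires at least $K$ of the other sets to contain $t$. The expected number of such sets is at most $pK$. By Lemma 3, the event has conditional probability at most $q=q(p)$. The same bound holds for $n_0>K_{\rm G}$. Since $h^t=0$ outside $B_t=\{n_t>K\}\cup\{n_0>K_{\rm G}\}$, we may take $\pi=2q$.

Fix an edge $(u,v)$ and let $\psi=\hat\beta^u-\hat\beta^v$. If $n_0>K_{\rm G}$, then $h^u-h^v=\psi$. Otherwise $h_d^t$ is the median of $-\theta_t$, $\hat\beta_d^t$ and $\theta_t$. Order statistics are 1-Lipschitz in the maximum norm. So $|\theta_u-\theta_v|\le\|\psi\|_\infty$, and in turn $|h_d^u-h_d^v|\le\|\psi\|_\infty$.

At most $2K$ features satisfy $|\hat\beta_d^u|>\theta_u$ or $|\hat\beta_d^v|>\theta_v$. All other features have $h_d^u-h_d^v=\psi_d$. Also, when $n_0\le K_{\rm G}$, both $h^u$ and $h^v$ vanish unless $n_u>K$ or $n_v>K$. It follows that

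$$
\|h^u-h^v\|^2\le\Big(1_{\{n_0>K_{\rm G}\}}+(2K+1)\big(1_{\{n_u>K\}}+1_{\{n_v>K\}}\big)\Big)\sum_d\psi_d^2 .
$$

Condition the $d$-th summand on $\omega_d$ and sum over the edges. This gives

$$
\mathbb E\mathcal L(h)\le(4K+3)q\,\mathbb E\mathcal L(\hat\beta)\le(3K+2)\pi\,\mathbb E\mathcal L(\hat\beta).
$$

Lemma 2 and the inequality $g(\hat z)\ge\max\{\phi(b),0\}$ finish the proof. ∎

### A.7. Proof of Proposition 3

**Step 1: a good rule exists.** Let $Y_d^t$ and $\bar Y_d^t$ be the positive and negative parts of the $(t,d)$ entry of $\beta^0$. Define

$$
\tilde\beta_d^t(\xi)=(Y_d^t)^\downarrow(\xi)-(\bar Y_d^t)^\downarrow(\xi).
$$

Both terms vanish for $\xi\ge z_d^t$, so $\tilde\beta_d(\xi)$ is supported on $V_d(\xi)$. Each entry of $\tilde\beta$ has the same mean as the corresponding entry of $\beta^0$. Its second moment is no larger, because $(y-y')^2\le y^2+y'^2$ for $y,y'\ge0$.

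For real $y,y'$ we have $(y_+-y'_+)^2+(y_--y'_-)^2\le(y-y')^2$. Together with (4), this gives

$$
\mathbb E\mathcal L(\tilde\beta)\le2\,\mathbb E\mathcal L(Y)+2\,\mathbb E\mathcal L(\bar Y)\le2\,\mathbb E\mathcal L(\beta^0).
$$

Hence $\bar\rho\,\mathbb E\|\tilde\beta\|_H^2\le\mathbb E\|\beta^0\|_P^2$.

Partition $(0,1)$ into finitely many intervals on which $V_d$, the marks and $\tilde\beta_d$ are constant. Let $\omega_d$ record the coin and the interval containing $\xi_d$. Marked level sets are nonempty, so

$$
\sum_d\mathbb P(t\in S_d)\le p(K+m)=aK,\qquad \sum_d\mathbb P(S_d\ne\emptyset)\le pK_{\rm G}\le aK_{\rm G}.
$$

In particular we have a plan. The rule equal to $\bar\rho\,\tilde\beta_d(\xi_d)$ on heads and zero on tails satisfies (3) with $c=\bar\rho p$. Thus $W\ge\bar\rho pF(\beta^0)$.

Write $q=q(a)$. As in A.6, given any one seed, each of the events $n_t>K$ and $n_0>K_{\rm G}$ has probability at most $q$.

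**Step 2: the change budget is rarely exceeded.** We claim that, for each $d$,

$$
\mathbb P\Big(\sum_{j}\partial S_{j}>K_{\rm C}\ \Big|\ \omega_d\Big)\le p^{m-1}. \tag{10}
$$

If every pair with positive boundary is marked, no $S_j$ has a boundary and the claim is trivial. Otherwise, let $\theta>0$ be the largest boundary of an unmarked pair. The marked pairs have total measure $m$ and boundaries at least $\theta$. Moreover,

$$
\sum_j\int_0^1\partial V_j(\xi)\,d\xi=\sum_j\sum_{(u,v)\in E}|z_j^u-z_j^v|\le K_{\rm C}.
$$

Put $\kappa=K_{\rm C}/\theta$, so that $\kappa\ge m$. The variable $Y=\sum_{j\ne d}\partial S_j/\theta$ is a sum of independent $[0,1]$-valued variables with mean at most $p(\kappa-m)$. Exceeding the budget forces $Y\ge\kappa-1$. By (9), this has probability at most

$$
p^{\kappa-1}e^{(1-p)(\kappa-m)}=p^{m-1}\big(pe^{1-p}\big)^{\kappa-m}\le p^{m-1}.
$$

This proves (10).

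In the remaining steps, let $b$ be the restriction of $\hat\beta$ to the returned support, and put $h=\hat\beta-b$.

**Step 3: the general version.** The output is feasible by construction. Let every $B_t$ be the event that some constraint is violated by the sampled sets. Then $h=\hat\beta\,1_{B_t}$, and a union bound allows $\pi=(T+1)q+p^{m-1}$. Conditioning each feature on its own seed gives $\mathbb E\mathcal L(h)\le\pi\,\mathbb E\mathcal L(\hat\beta)$. Lemma 2 applies.

**Step 4: the forest version.** Distinct components of $G[S_d]$ are nonadjacent, so deleting components cannot increase $\partial S_d$. The change and global constraints are therefore met.

For the local constraint, consider the retained components that contain a vertex $t$. Their highest vertices lie on the path from $t$ to the root. Let $v$ be the lowest of these vertices. Every one of the components contains $v$, so there are at most $n_v\le K$ of them.

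Let $B_t$ be the event that the algorithm stops in its third step or that some component containing $t$ is deleted. Condition on $\omega_d$.

- The algorithm stops with probability at most $q+p^{m-1}$.
- Any given component of $S_d$ is deleted with probability at most $q$.
- For $j\ne d$, condition also on a value of $\omega_j$ with $t\in S_j$. This fixes the highest vertex of the component of $S_j$ through $t$. That component is deleted only if at least $K-1$ of the remaining sets contain this vertex. By Lemma 3, this has probability at most $q/a$.

Since $\sum_j\mathbb P(t\in S_j)\le aK$, we may take

$$
\pi=q+p^{m-1}+q+aK\cdot q/a=(K+2)q+p^{m-1}.
$$

Finally, an edge $(u,v)$ meets at most one component of $S_d$. So $h_d^u-h_d^v$ equals $\hat\beta_d^u-\hat\beta_d^v$ if that component is deleted or the algorithm stops, and is zero otherwise. Given $\omega_d$, the first case has probability at most $\pi$. Hence $\mathbb E\mathcal L(h)\le\pi\,\mathbb E\mathcal L(\hat\beta)$, and Lemma 2 applies with $\tau=K+1$. ∎

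### A.8. Proof of Theorem 2

A *cable* of width $c$ and length $\ell\ge2$ consists of $c$ internally disjoint paths of length $\ell$ between two vertices. We use two facts.

- A feature present at exactly one end makes at least $c$ changes in the cable. In particular, if $c>K_{\rm C}$, both ends have the same support in every feasible solution.
- A coefficient that decreases linearly from $\alpha$ to $0$ along all the paths has smoothing cost $\lambda_\delta\alpha^2c/\ell$.

**Part (a).** By Zuckerman (2007), for every $\varepsilon>0$ it is NP-hard to decide whether an $n$-vertex graph $\mathcal H$ has independence number at least $n^{1-\varepsilon}$ or at most $n^\varepsilon$. Take $\varepsilon=1/(10K+10)$. Put $k=n^{K+1}$, $D=K_{\rm G}=n$ and $K_{\rm C}=2k$. The features are the vertices of $\mathcal H$.

*Construction.* Create a root $r_d$ for each feature $d$. For each $(K+1)$-clique $C$ of $\mathcal H$, create a hub and, for each $d\in C$, a terminal $v_{C,d}$. Join $v_{C,d}$ to $r_d$ by an edge, and to the hub by a cable of width $3k$ and length $3k^2$. The hub, its terminals and their cables form the *site* of $C$. There are at most $k$ terminals, and at most $n^K$ for each feature. Hence $T\le11k^4$.

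Take $N=1$. At $r_d$, the feature vector is the $d$-th unit vector and the response is $1$. All other data are zero. Let $\lambda_\delta=n$ and $\lambda_\beta=1/T$. Every $A^t$ is diagonal, and feature $d$ contributes to the gain

$$
2\beta_d^{r_d}-(\beta_d^{r_d})^2-\frac{\|\beta_d\|^2}T-n\sum_{(u,v)\in E}(\beta_d^u-\beta_d^v)^2 .
$$

*Completeness.* Let $I$ be an independent set. Give each $d\in I$ its root and the sites of all cliques containing $d$. Every vertex receives at most one feature. Changes occur only on the root–terminal edges, at most two on each, so this support is feasible.

Set $\beta_d=1/3$ at $r_d$ and at the terminals $v_{C,d}$. Let it decrease linearly to zero along their cables, and set it to zero elsewhere. The smoothing cost is at most $n\cdot n^K/(9k)=1/9$, and the ridge cost is at most $1/9$. Each $d\in I$ thus gains at least $1/3$, and $\mathrm{OPT}\ge|I|/3$.

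*Soundness.* In a feasible solution, each terminal has the same support as its hub. Let $I$ be the set of features $d$ that are present at all their terminals $v_{C,d}$. Then $I$ contains no $(K+1)$-clique, since the hub of such a clique would carry $K+1$ features.

A feature in $I$ gains at most $1$. Any other feature vanishes at a neighbor of its root, and so gains at most $1/(n+1)$. If $\mathcal H$ has independence number $\alpha$, the Erdős–Szekeres bound gives $|I|<\binom{K+\alpha}K\le(\alpha+1)^K$. Hence $\mathrm{OPT}\le(\alpha+1)^K$.

The values of OPT in the two cases differ by a factor of at least $n^{1-(K+1)\varepsilon}/(3\cdot2^K)=n^{9/10}/(3\cdot 2^K)$. For large $n$ this exceeds $T^{1/(5K+5)}\le2n^{4/5}$.

**Part (b).** Consider a weighted graph on a set $U$ of $n$ vertices, with symmetric weights $c_{ij}\ge0$ that sum to one over ordered pairs. Put $\nu_i=\sum_jc_{ij}$, $\nu(S)=\sum_{i\in S}\nu_i$ and $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}c_{ij}$.

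Theorem 3.5 of Raghavendra et al. (2012) states the following. Under the Small-Set Expansion Hypothesis, for all $k\in\mathbb N$ and $\varepsilon,\zeta>0$, it is NP-hard to distinguish between these cases.

- **Yes:** $U$ has a partition into $k$ sets, each of measure $1/k$ and with cut at most $(\varepsilon+o(\varepsilon))/k$.
- **No:** every $S$ with $\nu(S)\le1/2$ has $\operatorname{cut}(S)\ge\mathbb P(Y\ge y>Y')-\zeta$. Here $Y,Y'$ are standard Gaussians with correlation $1-\varepsilon/2$, and $\mathbb P(Y\ge y)=\nu(S)$.

For bounded $y$, this Gaussian probability is $\Omega(\sqrt\varepsilon)$. Indeed, $Y\in[y,y+\sqrt\varepsilon]$ with probability $\Omega(\sqrt\varepsilon)$, and given any such value, $Y'<y$ with probability bounded away from zero.

Fix $k\ge3$. Take $1/\varepsilon$ to be a sufficiently large integer, and let $\zeta=\varepsilon$. In the Yes case, each part then has cut at most $2\varepsilon/k$. In the No case, since complementary sets have equal cuts,

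$$
\operatorname{cut}(S)\ge k\varepsilon\qquad\text{whenever }k^{-2}\le\nu(S)\le1-k^{-2}. \tag{11}
$$

*Construction.* Put

$$
K=n,\qquad D=K_{\rm G}=kK,\qquad B=(k+2)n^2/\varepsilon,\qquad K_{\rm C}=5KB\varepsilon .
$$

All cables have length $k(K_{\rm C}+1)$. Start from the vertex set $U$, and for each ordered pair $i\ne j$ add a cable of width $\lceil Bc_{ij}\rceil$. A feature whose support within $U$ is $S$ makes at least $2B\operatorname{cut}(S)$ changes in these cables. It makes at most $2B\operatorname{cut}(S)+n^2$ changes there if the interior of each cable copies the support of one end.

For each $(i,j)\in U^2$, add a *probe*. It consists of two adjacent vertices $a_{ij}$ and $b_{ij}$, tied to $i$ and to $j$ respectively by cables of width $K_{\rm C}+1$. The resulting graph has $T=O(n^8)$ vertices, so $K\ge T^{1/9}$ for large $n$.

Choose rationals $h_{ij}\ge0$ with $\nu_i\nu_j\le h_{ij}^2\le(1+1/k)\nu_i\nu_j$. Set $\mu^{a_{ij}}=-\mu^{b_{ij}}=h_{ij}\mathbf 1$, and $\mu^t=0$ at all other vertices. With $\theta=1/(2kT)$, take $X^t=\theta I$, $y^t=\mu^t/\theta$, $\lambda_\beta=\theta^2$ and $\lambda_\delta=1$. The designs are orthogonal.

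*Completeness.* Give each of the $k$ parts its own $K$ features. Each probe vertex and its cable copy the support of the vertex of $U$ to which they are tied. The interior of every other cable copies one of its ends. The number of changes is at most

$$
K(4B\varepsilon+kn^2)+2Kn^2=K_{\rm C},
$$

so this support is feasible.

Suppose feature $d$ is present at $i$. Set it to $h_{ij}$ at $a_{ij}$, and let it decrease linearly to zero along the cable to $i$. If it is present at $j$ but not at $i$, use $-h_{ij}$ at $b_{ij}$ in the same way. All other coefficients are zero.

In each such probe, the linear term contributes $2h_{ij}^2$ and the probe edge costs $h_{ij}^2$. The cable costs $h_{ij}^2/k$, and the diagonal terms cost at most $2\theta^2Th_{ij}^2\le h_{ij}^2/k$. All coefficients vanish on $U$, so the contributions of different probes add. Therefore

$$
\mathrm{OPT}\ge(1-2/k)\cdot kK\cdot\big(1-(1-1/k)^2\big)=(1-2/k)(2-1/k)K .
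$$

*Soundness.* Take a feasible solution, and let $p_d$ be the $\nu$-measure of the support of feature $d$ within $U$. Local sparsity gives $\sum_dp_d\le K$. Each probe vertex has the same support as the vertex to which it is tied.

Drop all quadratic terms except those of the probe edges. This shows that feature $d$ gains at most $h_{ij}^2$ from probe $(i,j)$, and gains nothing there if it is absent at both $i$ and $j$. The total gain is thus at most

$$
(1+1/k)\sum_d\big(1-(1-p_d)^2\big)=(1+1/k)\sum_d\big(p_d+p_d(1-p_d)\big).
$$

By (11), at most $K_{\rm C}/(2Bk\varepsilon)=5K/(2k)$ features have $p_d\in[k^{-2},1-k^{-2}]$. Hence

$$
\sum_dp_d(1-p_d)\le\frac{5K}{8k}+\frac{kK}{k^2}\le\frac{2K}k,
$$

and $\mathrm{OPT}\le(1+1/k)(1+2/k)K$.

The ratio of the soundness bound to the completeness bound tends to $1/2$ as $k\to\infty$. Choosing $k$ large in terms of $\eta$ completes the proof. ∎
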